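# Online Learning of Any Class of Quantum States is Almost as Easy as I.I.D. Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of online quantum state learning is known for the class of all states and for a few subclasses, such as the pure states. We determine it for every class of states, up to a logarithmic factor, in terms of how well states of the class can be told apart. We then show that an adversary gains almost nothing by choosing measurements adaptively. For every class of $n$-qubit states and every horizon $T$, the minimax regret exceeds the worst-case regret under i.i.d. measurements by a factor $O(\sqrt{\log\min\{n,T\}})$, and this factor is optimal. We also bound the sequential fat-shattering dimension of every class by $O(\delta^{-2})$ times its ordinary fat-shattering dimension at a comparable scale. Hence a class of states is online learnable exactly when it is PAC learnable, with polynomially related complexity, even in infinite dimension. The proofs combine a dimension-free matrix Azuma inequality with a code that turns adaptive measurements into independent ones.

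## 1 Introduction

A full description of an $n$-qubit state has exponential size, but predicting its measurement statistics takes far less data. Aaronson (2007) showed that $O(n)$ examples give constant accuracy when two-outcome measurements are drawn independently from a fixed distribution. Aaronson et al. (2018) let an adversary choose each measurement after seeing the past, and obtained regret $O(\sqrt{nT})$ over $T$ rounds.

An experimenter usually knows something about the state: it may be pure, have low energy, or lie close to a target. Meyer, Adhikary, Guo and Rebentrost (2025) asked how such knowledge changes the online problem. They built shattered trees for several subclasses and found that purity does not reduce the regret. They also introduced a smoothed model, between independent and adversarial measurements, to study the cost of adversarial behaviour. Their work leads to a general question:

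> *What makes a class of quantum states hard to learn online, and how much of the difficulty is due to the adversary?*

We show that the difficulty is governed by **state discrimination**, and that **almost none of it** is due to the adversary.

The second answer is unusual in learning theory. Thresholds on a line are PAC learnable but cannot be learned online (Littlestone, 1988). One might expect a class of states to hide a similar structure, which only adaptive measurements can expose. It cannot. Whenever an adaptive strategy forces large regret, some fixed distribution over other measurements forces nearly as much.

### 1.1 Main Contributions

Let $\mathcal V_T$ be the minimax regret of a class under the $L_1$ loss. Let $\mathcal V_T^{\rm iid}$ be its minimax regret when the measurements are drawn independently from the worst distribution, which the learner knows.

**A characterization of the regret:** Let $a_k$ be the largest normalized deviation from chance when one guesses which of $2^k$ states of the class was prepared. Section 3 proves that, for a universal constant $C$,

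$$
\frac16\max_{k\le T}a_k\sqrt k\ \le\ \frac{\mathcal V^{\rm iid}_T}{\sqrt T}\ \le\ \frac{\mathcal V_T}{\sqrt T}\ \le\ C\sum_{k\le T}\frac{a_k}{\sqrt k}.
\tag{1}
$$

The two ends differ by a factor $O(\log T)$ at most, and the dimension does not appear.

**The exact price of adaptivity:** Section 4 shows that the largest value of $\mathcal V_T/\mathcal V_T^{\rm iid}$ over classes of $n$-qubit states is $\Theta(\sqrt{\log\min\{n,T\}})$.

**PAC learning implies online learning:** Section 5 proves $\mathrm{sfat}_\delta=O((\mathrm{fat}_{c\delta}+1)/\delta^2)$ for every class, and shows that the factor $\delta^{-2}$ is necessary up to a logarithm. It also treats the smoothed model.

### 1.2 Related Works

**Restricted classes:** Arunachalam, Quek and Smolin (2021) bounded the sequential fat-shattering dimension of a class by its Holevo information, extending Nayak's (1999) bound on random access codes. Neyman (2013) proved a related entropy bound for martingales of probability distributions. These are upper bounds, and they can be far from tight (Section 5.3). Meyer et al. (2025) prove lower bounds one class at a time. Bansal and Liu (2026) study measurements with structure, such as low rank or sparsity. We know of no earlier two-sided estimate, valid for all classes, in terms of a quantity that involves no adaptive game.

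**Existing bounds on adaptivity:** Regret is described by sequential Rademacher complexity (Rakhlin, Sridharan and Tewari, 2015), which for general function classes can far exceed its i.i.d. counterpart. For $n$-qubit states, the matrix Azuma inequality (Tropp, 2012) bounds the ratio by $O(\sqrt n)$. We improve this exponentially.

**Operator algebras:** The qualitative equivalence in Corollary 5.2 has a counterpart in the theory of weak compactness for operator algebras (Akemann, 1967; Jarchow, 1986; see also Pisier, 1986). Our contribution is the rates. Borrowed proof techniques are credited where they are used.

## 2 Preliminaries

### 2.1 Quantum States and Measurements

A *state* is a positive semidefinite operator of trace one on a Hilbert space of dimension $N=2^n$. We allow $n=\infty$, meaning a separable Hilbert space. A *two-outcome measurement* is an operator $0\preceq E\preceq I$, and it accepts $\rho$ with probability $\operatorname{Tr}(E\rho)$. A POVM is a family of positive semidefinite operators with sum $I$.

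We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norm. A *contraction* has operator norm at most one. Spectral projectors are written $\mathbf 1[X>u]$, and $Q^\perp=I-Q$. Throughout, $\mathcal C$ is an arbitrary nonempty set of states.

**Definition 2.1 (Discrimination profile).** For an integer $k\ge1$ and $M=2^k$, let

$$
a_k=\sup\ \frac1{M-1}\Big|\sum_{i=1}^M\operatorname{Tr}(P_i\rho_i)-1\Big|,
$$

where the supremum is over $\rho_1,\dots,\rho_M\in\mathcal C$, with repetitions allowed, and POVMs $(P_i)$. We call such a family $(\rho_i,P_i)$ a *code*.

Blind guessing scores $0$ and perfect discrimination scores $1$. The absolute value also rewards guessing worse than chance, which can score at most $1/(M-1)$. The first term $D:=a_1$ is the diameter of $\mathcal C$ in trace distance. In finite dimension, $a_k\le(N-1)/(M-1)$.

The profile is nonincreasing. To see this, split the indices into uniformly random ordered pairs $(i,i')$, and use the state $\rho_i$ with the operator $P_i+P_{i'}$. This halves $M$ and preserves the signed score in expectation.

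### 2.2 Online Learning of Quantum States

In round $t$ the learner sees a measurement $E_t$, predicts any $\hat y_t\in[0,1]$, and then sees a label $y_t\in[0,1]$.

**Definition 2.2 (Minimax regret).** The regret is

$$
\sum_{t=1}^T|\hat y_t-y_t|-\inf_{\rho\in\mathcal C}\sum_{t=1}^T|\operatorname{Tr}(E_t\rho)-y_t|.
$$

Its minimax expectation against an adaptive adversary is $\mathcal V_T$. Suppose instead that the $E_t$ are independent samples from a known, finitely supported distribution $\mathcal D$, while the labels remain adversarial. The supremum over $\mathcal D$ of the resulting minimax expected regret is $\mathcal V_T^{\rm iid}$.

Fix $\rho_0\in\mathcal C$. For Hermitian $X$ put

$$
h(X)=\sup_{\rho\in\mathcal C}\operatorname{Tr}[(\rho-\rho_0)X].
$$

This function is sublinear, and $0\le h(X)\le2D\|X\|$. A *sign martingale of length $m$* is a sum $S=\sum_{t\le m}\epsilon_tA_t$. Here the $\epsilon_t$ are independent uniform signs, and $A_t$ is a Hermitian contraction determined by $\epsilon_1,\dots,\epsilon_{t-1}$.

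**Lemma 2.3.** We have $2\mathcal V_T=\sup\mathbb E\,h(S)$, where $S$ ranges over sign martingales of length $T$. Likewise, $2\mathcal V_T^{\rm iid}=\sup\mathbb E\,h(\sum_{t\le T}\epsilon_tA_t)$, where the $A_t$ are finitely supported i.i.d. Hermitian contractions independent of the signs.

This is the standard relaxation argument (Rakhlin, Shamir and Sridharan, 2012). Appendix A recalls it.

### 2.3 Fat-shattering dimensions

Consider measurements $E_1,\dots,E_d$ and numbers $v_1,\dots,v_d$, where $E_t$ and $v_t$ may depend on $\epsilon_1,\dots,\epsilon_{t-1}$. They are *$\delta$-shattered* if for every $\epsilon\in\{\pm1\}^d$ some $\rho\in\mathcal C$ satisfies

$$
\epsilon_t\big(\operatorname{Tr}(E_t\rho)-v_t\big)\ge\delta/2\qquad\text{for all }t.
$$

The supremum of such $d$ is the sequential fat-shattering dimension $\mathrm{sfat}_\delta$. Requiring $E_t$ and $v_t$ to be constant gives the ordinary dimension $\mathrm{fat}_\delta$. Finiteness of $\mathrm{fat}_\delta$ at all scales characterizes agnostic PAC learnability (Alon et al., 1997; Bartlett, Long and Williamson, 1996).

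## 3 Regret Bounds for an Arbitrary Class of States

**Intuition of proofs:** A good code forces regret in the same way as a set of experts. For the converse, we split the adversary's martingale into layers. Layer $k$ has size about $\sqrt{kT}$, but acts on any fixed vector with mean square $2^{-\Omega(k)}$ relative to that size. Thus $2^k$ independent copies of a layer hardly interfere, and they can be tested one after another. If the layer contributes to the regret, these tests discriminate $2^k$ states of the class.

### 3.1 From codes to regret

**Theorem 3.1.** For every $k\le T$, we have $\mathcal V_T^{\rm iid}\ge a_k\sqrt{kT/32}$.

The proof is in Appendix B.

### 3.2 A dimension-free matrix Azuma inequality

For commuting matrices, the layers come from clipping the eigenvalues of $S$. Clipping fails for general matrices. In the first $m/2$ rounds, an adversary can create an eigenvalue $m/2$ on a random basis vector $e$ orthogonal to a fixed unit vector $v$. It can then play $A_t=|v\rangle\langle e|+|e\rangle\langle v|$. This typically gives $v$ weight of order $1/m$ on an eigenvalue of order $m$. The spectral distribution of $S$ in a fixed state therefore need not have Gaussian tails.

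The right tail bound returns if the approximation need not commute with $S$.

**Theorem 3.2.** Let $S$ be a sign martingale of length $m$ in any finite dimension, and let $p>2$. There is a Hermitian matrix $S'$, depending on the signs, such that

$$
\|S'\|\le6\sqrt{pm}\quad\text{always},\qquad \mathbb E\,(S-S')^2\preceq64\,pm\,2^{-p}\,I .
$$

**Definition 3.3.** A random Hermitian contraction $B$ is *$k$-rare* if $\mathbb E B^2\preceq2^{-9k}I$.

**Corollary 3.4.** Every finite-dimensional sign martingale of length $m$, in dimension at most $2^n$, can be written as

$$
S=S_0+44\sqrt m\sum_k\sqrt k\,B_k .
$$

Here $k$ runs over the powers of two $1,2,4,\dots$ below $\min\{n,m\}$, each $B_k$ is $k$-rare, and $\mathbb E\|S_0\|\le20\sqrt m$. All terms are functions of the signs.

Appendix C proves both statements.

### 3.3 From regret to codes

**Lemma 3.5.** If $B$ is $k$-rare, then $\mathbb E\,h(B)\le2a_k+10D\,2^{-k}$.

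**Theorem 3.6.** There is a universal constant $C$ such that $\mathcal V_T\le C\sqrt T\sum_{k=1}^Ta_k/\sqrt k$.

The proofs are in Appendix D. Theorems 3.1 and 3.6 give (1). The bounds often agree up to constants. For example, if $a_k=\Theta(k^{-b})$ with $b\ne1/2$, then both regrets are $\Theta(T^{\max\{1/2,\,1-b\}})$.

## 4 Online Learning is Almost as Easy as I.I.D. Learning

Theorem 3.1 uses one layer, whereas Theorem 3.6 pays for all of them. A sharp comparison of the two regrets requires an i.i.d. adversary that uses many layers at once. This is possible when the layers appear one after another, in increasing order of rarity.

**Lemma 4.1.** Let $k_1<\dots<k_r\le T$ be powers of two, and let $\mathcal F_0\subset\dots\subset\mathcal F_r$ be a filtration on a finite probability space. Suppose that $B_i$ is $\mathcal F_i$-measurable and is $k_i$-rare conditionally on $\mathcal F_{i-1}$. Then

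$$
\sqrt T\ \mathbb E\,h\Big(\sum_{i=1}^r\sqrt{k_i}\,B_i\Big)\le340\,\mathcal V_T^{\rm iid}.
$$

The bound does not grow with $r$. With $J$ layers, we cut time into $J$ windows and obtain a $J\times J$ array of pieces. Shortening the windows makes each piece smaller by a factor $\sqrt J$, and Lemma 4.1 handles a whole diagonal of the array at once. This gives the main result.

**Theorem 4.2.** There is a universal constant $C$ such that, for all $2\le n\le\infty$, all $T\ge2$ and every class of $n$-qubit states,

$$
\mathcal V_T^{\rm iid}\ \le\ \mathcal V_T\ \le\ C\sqrt{\log\min\{n,T\}}\ \ \mathcal V_T^{\rm iid}.
$$

**Theorem 4.3.** There is a universal $c>0$ such that, for all $n,T\ge2$, some class of commuting $n$-qubit states satisfies

$$
\mathcal V_T\ge c\sqrt{\log\min\{n,T\}}\ \ \mathcal V_T^{\rm iid}>0 .
$$

Lemma 4.1 and Theorem 4.2 are proved in Appendix E, and Theorem 4.3 in Appendix F.

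## 5 Extensions to Other Learning Models

### 5.1 PAC learning and mistake bounds

In the mistake-bound model of Aaronson et al. (2018), the labels satisfy $|y_t-\operatorname{Tr}(E_t\rho)|\le\delta/3$ for a fixed $\rho\in\mathcal C$. A *mistake* is a round with $|\hat y_t-\operatorname{Tr}(E_t\rho)|>\delta$.

**Theorem 5.1.** There are universal constants $c,C>0$ such that, for every class and every $0<\delta\le1/2$,

$$
\mathrm{fat}_\delta\le\mathrm{sfat}_\delta\le C\,\frac{\mathrm{fat}_{c\delta}+1}{\delta^2}.
$$

The right side also bounds the number of mistakes of a deterministic learner. Conversely, for each $\delta$ there is a class with $\mathrm{sfat}_\delta\ge\lfloor\delta^{-2}\rfloor$ and $\mathrm{fat}_\gamma=O(\log\frac1{\gamma\delta})$ for all $0<\gamma\le1$.

**Corollary 5.2.** For every class of states, the following are equivalent:

1. $\mathcal V_T=o(T)$.
2. $\mathcal V_T^{\rm iid}=o(T)$.
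3. $a_k\to0$.
4. $\mathrm{fat}_\delta<\infty$ for all $\delta>0$.
5. $\mathrm{sfat}_\delta<\infty$ for all $\delta>0$.

See Appendix G for both proofs.

### 5.2 Smoothed online learning

In the smoothed model, the conditional law of each $E_t$ has density at most $1/\sigma$ with respect to a known distribution $\mathcal D$. Let $\mathcal V_T^\sigma$ be the minimax regret for the worst $\mathcal D$. The adversary may always use $\mathcal D$ itself, so $\mathcal V_T^{\rm iid}\le\mathcal V_T^\sigma\le\mathcal V_T$. This gives the following.

**Corollary 5.3.** For every class and every $\sigma\in(0,1]$, the quantity $\mathcal V^\sigma_T/\sqrt T$ lies between the two ends of (1). As $\sigma$ varies, it changes by a factor $O(\sqrt{\log\min\{n,T\}})$ at most.

### 5.3 Two examples

**Classes containing an orthonormal basis:** These include pure states, product states and stabilizer states. They have $a_n=1$ and $a_k\le2^{n+1-k}$. All three regrets are therefore $\Theta(\sqrt{T\min\{n,T\}})$. In our prediction model, this is the tight form of the smoothed bound $O(\sqrt{nT\log T/\sigma})$ of Meyer et al. (2025).

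**States of certified fidelity:** Let $\mathcal C=\{\rho:\langle0|\rho|0\rangle\ge1-\beta\}$. Its Holevo information $\chi$ is $\Omega(\beta n)$, so a regret bound of the form $\sqrt{\chi T}$ is no better than $\sqrt{\beta nT}$. The true regret is

$$
\Theta\big(\sqrt{\beta T}+\beta\sqrt{T\min\{n,T\}}\big).
$$

For the lower bound, two pure states give $a_1\ge\sqrt\beta$, and the states $(1-\beta)|0\rangle\langle0|+\beta|i\rangle\langle i|$ give $a_n\ge\beta$. For the upper bound, write

$$
\rho-|0\rangle\langle0|=-b|0\rangle\langle0|+|v\rangle\langle0|+|0\rangle\langle v|+\rho',
$$

where $\rho'\succeq0$, $b=\operatorname{Tr}\rho'\le\beta$ and $\|v\|^2\le\beta$. Every POVM with $M$ outcomes has $\sum_i\|P_i|0\rangle\|\le\sqrt M$. Hence $(M-1)a_k\le\beta+2\sqrt{\beta M}+\beta\min\{M,N\}$, and (1) gives the claim.

## 6 Conclusion and Limitations

**What determines the regret:** Prior knowledge helps an online learner to the extent that it limits how many states can be told apart. Purity leaves a full orthonormal basis available, which is why it does not help. Adaptivity costs a factor $\Theta(\sqrt{\log\min\{n,T\}})$ in the worst case.

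**The set of measurements:** Our results allow all two-outcome measurements, and they can fail for restricted sets. For basis states and the measurements $\sum_{j\le s}|j\rangle\langle j|$, the problem is that of learning thresholds. The ratio of the two regrets is then of order $\sqrt n$ when $T\ge n$. The case of natural restricted families, such as local measurements, remains open.

**Computation and other losses:** The learners are information-theoretic, and we claim no bound on their running time. Nor do we characterize the $L_2$ regret, which depends on the fat-shattering dimensions more finely than Theorem 5.1 determines them.

## A Proof of Lemma 2.3

With labels $y_t=(1+\epsilon_t)/2$, every $p\in[0,1]$ has $|p-y_t|=\frac12-\epsilon_t(p-\frac12)$. Every learner then has expected regret $\mathbb E\sup_\rho\sum_t\epsilon_t\operatorname{Tr}(E_t\rho)$. This equals $\frac12\mathbb E\,h(\sum_t\epsilon_tA_t)$ for $A_t=2E_t-I$, which gives both lower bounds.

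For the upper bounds, let

$$
W_t(X)=\sup\ \mathbb E\sup_{\rho\in\mathcal C}\operatorname{Tr}\Big[\rho\Big(X+\sum_{t<s\le T}\epsilon_sE_s\Big)\Big],
$$

where the outer supremum is over adaptive choices of the future measurements. In the i.i.d. case, replace that supremum by the expectation over $\mathcal D$. Put $g_s=\operatorname{sign}(y_s-\hat y_s)\in\{\pm1\}$ and $X_t=\sum_{s\le t}g_sE_s$. The learner predicts

$$
\hat y_t=\tfrac12\big[W_t(X_{t-1}+E_t)-W_t(X_{t-1}-E_t)\big]\in[0,1].
$$

Since $|\hat y_t-y_t|-|p-y_t|\le g_t(p-\hat y_t)$, the regret is at most $W_T(X_T)-\sum_tg_t\hat y_t$. Whatever the label,

$$
W_t(X_t)-g_t\hat y_t=\tfrac12\big[W_t(X_{t-1}+E_t)+W_t(X_{t-1}-E_t)\big].
$$

In the adversarial case the right side is at most $W_{t-1}(X_{t-1})$. In the i.i.d. case its conditional expectation equals that value. Summing over $t$ bounds the regret by $W_0(0)$. ∎

**Conventions for the remaining proofs.** All random operators take finitely many values. We treat the supremum defining $h$ as attained, since near-maximizers give the same inequalities in the limit.

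When $n=\infty$, it suffices to bound $\mathbb E\,h(S)$ for martingales supported on a finite-dimensional subspace. Indeed, if finite-rank projectors $\Pi$ increase to $I$, then $\Pi\rho\Pi\to\rho$ in trace norm for each $\rho$. So $h(S)\le\liminf h(\Pi S\Pi)$.

## B Proof of Theorem 3.1

We use Khintchine's inequality: a sum $Z$ of $m$ independent uniform signs has $\mathbb E|Z|\ge\sqrt{m/2}$.

**Lemma B.1.** Let $k\le T$, $M=2^k$ and $\mu_k=\sqrt{kT/8}$. Let $Z_1,\dots,Z_M$ be independent sums of $T$ signs. There is a randomized rule, depending only on these sums, that picks a uniformly distributed index $i^*$ with

$$
\mathbb E[Z_i\mid i^*=i]=\mu_k,\qquad \mathbb E[Z_j\mid i^*=i]=-\frac{\mu_k}{M-1}\quad(j\ne i).
$$

*Proof.* Divide each sum into $k$ blocks of $m=\lfloor T/k\rfloor$ signs and a remainder. Run a knockout tournament whose $b$-th round is decided by the sums over block $b$. By independence of the blocks, the winner has expected total

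$$
\tfrac k2\,\mathbb E|\epsilon_1+\dots+\epsilon_{2m}|\ge\tfrac k2\sqrt m\ge\mu_k .
$$

Hence $\mathbb E\max_iZ_i\ge\mu_k$. Pick a uniformly random maximizer with probability $\mu_k/\mathbb E\max_iZ_i$, and otherwise pick a uniform index. The identities follow from symmetry and $\mathbb E\sum_iZ_i=0$. ∎

Now take a code with average success probability $P$ and signed score $a=(MP-1)/(M-1)$. Let $A$ be the sum of the $P_i$ with independent uniform signs. This is a Hermitian contraction. For i.i.d. copies $A_t$, the sum $\sum_t\epsilon_tA_t$ has the law of $\sum_iZ_iP_i$. The latter has mean zero, so the term involving $\rho_0$ drops out and

$$
2\mathcal V_T^{\rm iid}\ge\mathbb E\operatorname{Tr}\Big[\rho_{i^*}\sum_iZ_iP_i\Big]=\mu_k\Big(P-\frac{1-P}{M-1}\Big)=\mu_ka .
$$

Applying the rule to $-Z$ gives the lower bound $-\mu_ka$. Thus $2\mathcal V_T^{\rm iid}\ge\mu_ka_k$. ∎

## C Proofs of Theorem 3.2 and Corollary 3.4

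We use the operator monotonicity of $x\mapsto x^s$ for $0<s\le1$, and two trace inequalities. Ball, Carlen and Lieb (1994) proved that, for $p\ge2$ and all matrices $X,Y$,

$$
\Big(\tfrac12\|X+Y\|_p^p+\tfrac12\|X-Y\|_p^p\Big)^{2/p}\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
\tag{2}
$$

McCarthy (1967) proved $\operatorname{Tr}(X+Y)^q\ge\operatorname{Tr}X^q+\operatorname{Tr}Y^q$ for $X,Y\succeq0$ and $q\ge1$. For $\varphi\succeq\tau\succeq0$, taking $X=\tau^{1/q}$ and $Y=\varphi^{1/q}-\tau^{1/q}$ gives

$$
\|\varphi^{1/q}-\tau^{1/q}\|_q^q\le\operatorname{Tr}(\varphi-\tau).
\tag{3}
$$

*Proof of Theorem 3.2.* Put $\lambda=\sqrt{pm}$. We first construct an approximation that is good in one fixed invertible state $\tau$.

**Step 1: a one-sided moment bound.** Let $X_t=\sum_{s\le t}\epsilon_sA_s\tau^{1/p}$, and note that $\|A_t\tau^{1/p}\|_p\le1$. Apply (2) conditionally on the past, followed by the triangle inequality in $L^{p/2}$. This gives

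$$
(\mathbb E\|X_t\|_p^p)^{2/p}\le(\mathbb E\|X_{t-1}\|_p^p)^{2/p}+p-1 .
$$

Therefore $Y=S\tau^{1/p}/\lambda$ and $y=\|Y\|_p$ satisfy $\mathbb Ey^p\le1$.

**Step 2: the approximation.** Define

$$
\varphi=\tau+2^{-p}(Y^\dagger Y)^{p/2},\qquad G=\tau^{1/p}\varphi^{-1/p},\qquad S'=S-(I-G^\dagger)S(I-G).
$$

Datta and Renner (2009) use a contraction like $G$, with exponent $1/2$, to smooth states.

Operator monotonicity gives $\tau^{2/p}\preceq\varphi^{2/p}$ and $Y^\dagger Y\preceq4\varphi^{2/p}$. Hence

$$
\|G\|\le1,\qquad\|SG\|=\lambda\|Y\varphi^{-1/p}\|\le2\lambda .
$$

Since $S'=SG+(SG)^\dagger-G^\dagger SG$, it follows that $\|S'\|\le6\lambda$.

**Step 3: the error.** Let $1/q=1/2-1/p$. Then

$$
S(I-G)\tau^{1/2}=\lambda Y(\tau^{1/q}-\varphi^{1/q})+SG(\varphi^{1/2}-\tau^{1/2}).
$$

We have $\operatorname{Tr}(\varphi-\tau)=(y/2)^p$. By Hölder's inequality and (3), the first term has Schatten 2-norm at most $\lambda y(y/2)^{p/q}=2\lambda(y/2)^{p/2}$. By (3) with exponent $2$, the second term obeys the same bound. As $\|I-G^\dagger\|\le2$,

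$$
\mathbb E\operatorname{Tr}[\tau(S-S')^2]=\mathbb E\|(S-S')\tau^{1/2}\|_2^2\le64\lambda^2\,\mathbb E(y/2)^p\le64\lambda^22^{-p}.
\tag{4}
$$

**Step 4: removing the dependence on $\tau$.** The Hermitian-valued functions $S'$ of the signs with $\|S'\|\le6\lambda$ form a compact convex set. The left side of (4) is continuous, convex in $S'$ and linear in $\tau$. By compactness, a suitable $S'$ also exists for each singular state $\tau$. The minimax theorem then gives one $S'$ that satisfies (4) for all states. This is the claimed operator inequality. ∎

*Proof of Corollary 3.4.* For random Hermitian $X$, write $\nu(X)=\|\mathbb EX^2\|^{1/2}$. This is a norm, being the supremum of $(\mathbb E\|Xv\|^2)^{1/2}$ over unit vectors $v$. Theorem 3.2 with $p=9k$ gives $S^{[k]}$ with

$$
\|S^{[k]}\|\le18\sqrt{km},\qquad \nu(S-S^{[k]})\le24\sqrt{km}\,2^{-9k/2}.
$$

For $k\ge m$ we take $S^{[k]}=S$, which satisfies both bounds. Let $K$ be the least power of two with $K\ge\min\{n,m\}$. For powers of two $k<K$ put

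$$
B_k=\frac{S^{[2k]}-S^{[k]}}{44\sqrt{km}},\qquad\text{and let}\qquad S_0=S^{[1]}+S-S^{[K]} .
$$

Each $B_k$ is $k$-rare, because $18(1+\sqrt2)<44$ and $24+24\sqrt2\cdot2^{-9/2}<44$. If $K\ge m$, then $S-S^{[K]}=0$. Otherwise $K\ge n$, and

$$
\mathbb E\|S-S^{[K]}\|\le2^{n/2}\,\nu(S-S^{[K]})\le24\sqrt{Km}\,2^{-4K}\le2\sqrt m .
$$

In both cases $\mathbb E\|S_0\|\le20\sqrt m$. ∎

## D Proofs of Lemma 3.5 and Theorem 3.6

We use sequential decoding (Giovannetti, Lloyd and Maccone, 2012), in a form that applies to differences of states.

**Lemma D.1.** Let $(Q_w,\Delta_w)$, $1\le w\le L$, be independent pairs. Suppose that $Q_w$ is a projector with $\mathbb EQ_w\preceq\gamma I$, and that $\Delta_w$ is Hermitian with $\|\Delta_w\|_1\le2D$. Put

$$
K_w=Q_wQ_{w-1}^\perp\cdots Q_1^\perp,\qquad K_0=Q_L^\perp\cdots Q_1^\perp .
$$

Then $\sum_{w=0}^LK_w^\dagger K_w=I$. For each $w\ge1$, both

$$
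\mathbb E\|K_w\Delta_wK_w^\dagger-Q_w\Delta_wQ_w\|_1\quad\text{and}\quad\mathbb E\|K_0\Delta_wK_0^\dagger-Q_w^\perp\Delta_wQ_w^\perp\|_1
$$

are at most $4DL\sqrt\gamma$.

*Proof.* The identity telescopes. If $X$ is independent of $Q_u$, its singular value decomposition gives $\mathbb E\|Q_uX\|_1\le\sqrt\gamma\,\mathbb E\|X\|_1$.

Let $(K,Q)$ be either $(K_w,Q_w)$ or $(K_0,Q_w^\perp)$. Delete the factors $Q_u^\perp$ with $u\ne w$ from $K\Delta_w$, one at a time, starting from the right. Each deletion changes the product by at most $\|Q_uX\|_1$ in trace norm, where $X$ is $\Delta_w$ or $Q_w^\perp\Delta_w$. Thus $\mathbb E\|(K-Q)\Delta_w\|_1\le2DL\sqrt\gamma$. The lemma follows from

$$
K\Delta_wK^\dagger-Q\Delta_wQ=(K-Q)\Delta_wK^\dagger+Q\Delta_w(K-Q)^\dagger .\qquad∎
$$

*Proof of Lemma 3.5.* Write $B=\int_0^1(\mathbf 1[B>u]-\mathbf 1[B<-u])\,du$, and use the sublinearity of $h$. Every projector $Q$ has $h(\pm Q)\le D$, so the range $u\le2^{-k}$ contributes at most $2D2^{-k}$.

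Fix $u>2^{-k}$ and $s\in\{\pm1\}$, and let $Q=\mathbf 1[sB>u]$. Since $Q\preceq B^2/u^2$, we have $\mathbb EQ\preceq2^{-7k}I$. Let $\rho$ attain $h(sQ)$. Take $L=2^k-1$ independent copies $(Q_w,\rho_w)$ of $(Q,\rho)$, and put $\Delta_w=\rho_w-\rho_0$.

The states $\rho_0,\dots,\rho_L$ and the POVM $P_w=K_w^\dagger K_w$ form a code, with

$$
\sum_{w=0}^L\operatorname{Tr}(P_w\rho_w)-1=\sum_{w=1}^L\operatorname{Tr}(P_w\Delta_w).
$$

Multiply by $s/L$ and take expectations. Lemma D.1 gives $a_k\ge\mathbb E\,h(sQ)-4D2^{-5k/2}$. Summing over $s$ and integrating over $u$ proves the lemma. ∎

*Proof of Theorem 3.6.* By Lemma 2.3, Corollary 3.4 and Lemma 3.5,

$$
2\mathcal V_T\le40D\sqrt T+44\sqrt T\sum_k\sqrt k\,(2a_k+10D2^{-k}),
$$

where $k$ runs over the powers of two below $T$. Over all powers of two, $\sum_k\sqrt k\,2^{-k}<1$. Also $D=a_1$, and monotonicity gives $\sqrt k\,a_k\le2\sum_{k/2<j\le k}a_j/\sqrt j$. The theorem follows. ∎

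## E Proofs of Lemma 4.1 and Theorem 4.2

We build a superposition code (Cover, 1972) and descend it greedily, as in lower bounds for Gaussian processes (Talagrand, 1987). Adding the levels of the code directly could give an operator of norm $r$. Instead, each level overwrites the earlier ones on a small subspace. To preserve their contribution, that subspace must almost commute with what it overwrites. The next lemma provides it, in the spirit of Arveson's (1977) quasicentral approximate units.

**Lemma E.1.** Let $Y$ be a fixed Hermitian contraction and let $B$ be $k$-rare. There is a projector $Q$, determined by $Y$ and $B$, with

$$
\|QYQ^\perp\|\le2^{-k},\qquad\|BQ^\perp\|\le2^{-k},\qquad\mathbb EQ\preceq2^{-6k}I .
$$

*Proof.* Partition $[-1,1]$ into $2^k$ equal intervals, and let $\Pi_a$ be the corresponding spectral projectors of $Y$. Put

$$
F=\sum_a\Pi_aB^2\Pi_a,\qquad Q=\mathbf 1[F>2^{-3k}].
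$$

The projector $Q$ commutes with every $\Pi_a$, and $Y$ is within $2^{-k}$ of a linear combination of the $\Pi_a$. This gives the first bound. The pinching inequality $B^2\preceq2^kF$ (Hayashi, 2002) gives $Q^\perp B^2Q^\perp\preceq2^{-2k}I$. Finally, $\mathbb EQ\preceq2^{3k}\,\mathbb EF\preceq2^{-6k}I$. ∎

*Proof of Lemma 4.1.* By conditioning, assume that $\mathcal F_0$ is trivial. Let $\Delta\in\mathcal C-\rho_0$ attain $h(\sum_i\sqrt{k_i}B_i)$, and put $\Delta_i=\mathbb E[\Delta\mid\mathcal F_i]$. The quantity to bound is

$$
\Gamma:=\mathbb E\,h\Big(\sum_i\sqrt{k_i}B_i\Big)=\sum_i\sqrt{k_i}\ \mathbb E\operatorname{Tr}(\Delta_iB_i).
$$

**Step 1: a random tree.** Take a rooted tree with levels $V_0,\dots,V_r$, in which each node of $V_{i-1}$ has $2^{k_i}$ children. Then $|V_i|\le2^{2k_i}$.

Label the root with the whole probability space. Label each node of $V_i$ with an atom of $\mathcal F_i$, drawn independently from the conditional distribution given its parent's atom. A node $w\in V_i$ thus carries values $B_w,\Delta_w$ of $B_i,\Delta_i$. Along any fixed branch, these values have the law of the original process.

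**Step 2: the code.** At stage $i$ we define Hermitian operators $H_u^{(i)}$ for $u\in V_1\cup\dots\cup V_i$. They depend only on the labels of these levels, and they satisfy

$$
\Big\|\sum_uc_uH_u^{(i)}\Big\|\le1\qquad\text{whenever all }c_u\in[-1,1].
\tag{5}
$$

For $w\in V_i$ with branch $w_1,\dots,w_i=w$, put

$$
Y_w=\sum_{j\le i}\sqrt{k_j}\,H^{(i)}_{w_j}.
$$

At the root, $Y=0$. By (5), $\|Y_w\|\le\sqrt{k_i}$.

To perform stage $i$, condition on the earlier levels and write $k=k_i$. For $w\in V_i$ with parent $v$, apply Lemma E.1 to $Y_v/\sqrt k$ and $B_w$, obtaining $Q_w$. The pairs $(Q_w,\Delta_w)$, $w\in V_i$, are conditionally independent. Order $V_i$ arbitrarily, and form $K_0$ and the $K_w$ as in Lemma D.1. Define

$$
C_w=\frac{Y_v}{\sqrt k}+\frac{B_w}4,\qquad H_w^{(i)}=K_w^\dagger C_wK_w,
$$

and for nodes $u$ of earlier levels define $H_u^{(i)}=K_0^\dagger H_u^{(i-1)}K_0$.

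We have $\|C_w\|\le2^{-1/2}+1/4<1$. Since the $K^\dagger K$ sum to $I$, property (5) is preserved.

**Step 3: the gain from one level.** By construction,

$$
Y_w=K_0^\dagger Y_vK_0+\sqrt k\,K_w^\dagger C_wK_w .
$$

Replace $K_0$ by $Q_w^\perp$ and $K_w$ by $Q_w$. By Lemma D.1, with $L\le2^{2k}$ and $\gamma=2^{-6k}$, this changes $\mathbb E\operatorname{Tr}(\Delta_wY_w)$ by at most $8D\sqrt k\,2^{-k}$. The resulting operator is

$$
Q_w^\perp Y_vQ_w^\perp+Q_wY_vQ_w+\tfrac14\sqrt k\,Q_wB_wQ_w .
$$

By Lemma E.1, it is within $2\sqrt k\,2^{-k}$ of $Y_v+\frac14\sqrt k\,B_w$ in operator norm. Given the earlier levels, $Y_v$ is fixed and $\Delta_w$ has mean $\Delta_v$. Therefore

$$
\mathbb E\operatorname{Tr}(\Delta_wY_w)\ge\mathbb E\operatorname{Tr}(\Delta_vY_v)+\tfrac14\sqrt k\ \mathbb E\operatorname{Tr}(\Delta_iB_i)-12D\sqrt k\,2^{-k}.
$$

Summing along a branch gives $\mathbb E\operatorname{Tr}(\Delta_wY_w)\ge\Gamma/4-12D$ for every leaf $w$. Fix a labelling of the tree for which

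$$
\frac1{|V_r|}\sum_{w\in V_r}\operatorname{Tr}(\Delta_wY_w)\ge\frac\Gamma4-12D,
\tag{6}
$$

and write $H_u=H_u^{(r)}$.

**Step 4: the i.i.d. adversary.** Let $A$ be the sum of all the $H_u$ with independent uniform signs. By (5), it is a contraction. For i.i.d. copies $A_t$, the sum $\sum_t\epsilon_tA_t$ has the law of $X=\sum_uZ_uH_u$, where the $Z_u$ are independent sums of $T$ signs.

At every internal node, independently, choose a child by applying Lemma B.1 to the $Z_u$ of its children. Following these choices from the root leads to a uniform leaf $w^*$.

Condition on $w^*=w$. The node $w_i$ then has $\mathbb EZ_{w_i}=\sqrt{k_iT/8}$, and each of its siblings has mean $-\sqrt{k_iT/8}/(2^{k_i}-1)$. All other nodes have mean zero. Since $\sqrt k/(2^k-1)\le1$, property (5) gives

$$
\mathbb E[X\mid w^*=w]=\sqrt{T/8}\,(Y_w-R_w),\qquad\|R_w\|\le1 .
$$

Each $\Delta_w$ lies in the convex hull of $\mathcal C-\rho_0$, so $h(X)\ge\operatorname{Tr}(\Delta_{w^*}X)$. By (6),

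$$
2\mathcal V_T^{\rm iid}\ge\mathbb E\,h(X)\ge\sqrt{T/8}\,(\Gamma/4-14D).
$$

Theorem 3.1 with $k=1$ gives $D\sqrt{T/8}\le2\mathcal V_T^{\rm iid}$. Hence $\sqrt T\,\Gamma\le120\sqrt8\,\mathcal V_T^{\rm iid}\le340\,\mathcal V_T^{\rm iid}$. ∎

*Proof of Theorem 4.2.* The first inequality holds by definition. For the second, let

$$
J=\lceil\log_2\min\{n,T\}\rceil,\qquad m=\lceil T/J\rceil\le2T/J .
$$

Split a sign martingale $S$ of length $T$ into $J$ consecutive windows of length $m$, padding with zero matrices. Apply Corollary 3.4 to each window, conditionally on the earlier signs. This gives

$$
S=\sum_{i=1}^JS_{i,0}+44\sqrt m\sum_{i=1}^J\sum_{j=0}^{J-1}2^{j/2}B_{i,j}.
$$

Here $B_{i,j}$ is determined by the first $i$ windows and is $2^j$-rare conditionally on the first $i-1$. Layers absent from Corollary 3.4 are set to zero.

Group the double sum by the value of $j-i$. There are fewer than $2J$ groups. Within a group, the scales increase with time, so Lemma 4.1 applies. By sublinearity,

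$$
\mathbb E\,h(S)\le40DJ\sqrt m+44\sqrt m\cdot2J\cdot\frac{340\,\mathcal V_T^{\rm iid}}{\sqrt T}.
$$

Since $J\sqrt m\le\sqrt{2JT}$ and $D\sqrt T\le6\mathcal V_T^{\rm iid}$, the right side is $O(\sqrt J)\,\mathcal V_T^{\rm iid}$. Lemma 2.3 completes the proof. ∎

## F Proof of Theorem 4.3

If $\min\{n,T\}$ is bounded by a constant, any two distinct commuting states suffice. Otherwise, let $J$ be the largest integer with $3\cdot4^J\le n$ and $J4^J\le T$. Then $J=\Theta(\log\min\{n,T\})$. Put $k_j=4^j$.

**The class.** Let $\mathbb F$ be the field with $2^{k_J}$ elements, written in a basis over $\mathbb F_2$. For $\theta\in\mathbb F$ and $1\le j\le J$, let

$$
\Omega_{j,\theta}=\{(\alpha,\beta)\in\mathbb F^2:\text{ the first }k_j\text{ bits of }\alpha\theta+\beta\text{ vanish}\}.
$$

Under the uniform measure on $\mathbb F^2$, these events have probability $2^{-k_j}$. For fixed $j$ they are pairwise independent.

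The diagonal state $\rho_\theta$ is the following distribution. With probability $2^{-j}$, output $j$ and a uniform point of $\Omega_{j,\theta}$. With the remaining probability, output a dummy symbol. There are at most $2^{3k_J}\le2^n$ outcomes.

**Independent measurements force regret $O(\sqrt T)$.** Fix any $E_1,\dots,E_T$. Their diagonals define functions $f_{t,j}:\mathbb F^2\to[0,1]$. For fixed $j$, the functions $u_{j,\theta}=2^{k_j}\mathbf 1_{\Omega_{j,\theta}}-1$ are orthogonal under the uniform measure and have squared norm at most $2^{k_j}$.

Up to a term independent of $\theta$, $\operatorname{Tr}(E_t\rho_\theta)$ equals $z_{t,\theta}=\sum_j2^{-j}\langle u_{j,\theta},f_{t,j}\rangle$. Put

$$
s_{j,\theta}^2=\frac1T\sum_t\langle u_{j,\theta},f_{t,j}\rangle^2\le1,\qquad\pi_\theta=\sum_j4^{-k_j}s_{j,\theta}^2 .
$$

Bessel's inequality gives $\sum_\theta s_{j,\theta}^2\le2^{k_j}$, so $\sum_\theta\pi_\theta\le1/8$.

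If $\pi_\theta=0$, all $z_{t,\theta}$ vanish. Otherwise let $L=\log_2(1/\pi_\theta)$, so that $s_{j,\theta}\le\min\{1,2^{k_j-L/2}\}$. Treating $k_j\le L/4$ and $k_j>L/4$ separately,

$$
\Big(\frac1T\sum_tz_{t,\theta}^2\Big)^{1/2}\le\sum_j2^{-j}s_{j,\theta}\le2^{-L/4}+\frac4{\sqrt L}\le\frac6{\sqrt L}.
$$

For $x\ge\sqrt{72}$, Hoeffding's inequality and a union bound give

$$
\Pr\Big[\max_\theta\sum_t\epsilon_tz_{t,\theta}>x\sqrt T\Big]\le\sum_\theta\pi_\theta^{x^2/72}\le8^{-x^2/72}.
$$

Integrating over $x$ and using Lemma 2.3 gives $\mathcal V_T^{\rm iid}=O(\sqrt T)$. This regret is positive by Theorem 3.1.

**Adaptive measurements force regret $\Omega(\sqrt{JT})$.** The adversary keeps a set of candidates, initially all of $\mathbb F$. Phase $j=J,\dots,1$ reduces their number from $2^{k_j}$ to $2^{k_{j-1}}$ by $3k_j/4$ halvings.

In one halving, let $U$ be half of the current candidates. The adversary presents the projector onto $\{j\}\times\bigcup_{\theta\in U}\Omega_{j,\theta}$ for $m_j=\lfloor T/(Jk_j)\rfloor$ rounds. Let $Z$ be the sum of the signs in those rounds. It keeps $U$ if $Z>0$, and keeps the other half otherwise. All phases together take at most $T$ rounds, and unused rounds have $E_t=0$.

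The projector accepts $\rho_\theta$ with probability $2^{-j}$ for $\theta\in U$. By pairwise independence, it accepts with probability at most $2^{-j}/2$ for $\theta\notin U$. So for any final survivor $\theta$, these rounds contribute at least $2^{-j}(Z_+-Z_-/2)$ to $\sum_t\epsilon_t\operatorname{Tr}(E_t\rho_\theta)$, where $Z_\pm$ are the positive and negative parts of $Z$. The expectation of this bound is

$$
2^{-j}\,\frac{\mathbb E|Z|}4\ge2^{-j}\sqrt{\frac{m_j}{32}}\ge\frac1{8k_j}\sqrt{\frac TJ}.
$$

Summing over all halvings gives $\mathcal V_T\ge\frac3{32}\sqrt{JT}$. ∎

## G Proofs of Theorem 5.1 and Corollary 5.2

**From codes to shattered sets.** Suppose $f=\mathrm{fat}_\gamma<\infty$. We claim that

$$
a_k\le u:=\max\{4\gamma,\ 2^{(f+6-k)/2}\}.
\tag{7}
$$

Suppose not. Then $u<1$, and $M=2^k\ge32L/u^2$ for $L=2^{f+1}$. As $u>1/(M-1)$, a code scoring more than $u$ has positive signed score. Its average success probability therefore exceeds $u$. At least $uM/2$ of its indices are decoded correctly with probability at least $u/2$.

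Choose $2L$ of these indices at random. The expected probability that a chosen index is decoded as another chosen index is at most $2L/(uM/2)\le u/8$. By Markov's inequality, some choice contains $L$ indices for which this probability is at most $u/4$.

Label those $L$ indices by the strings in $\{0,1\}^{f+1}$. Let $E_j$ be the sum of their operators $P_i$ over labels whose $j$-th bit is $1$. It accepts the corresponding states with probability at least $u/2$, and the other labelled states with probability at most $u/4$. Thus $f+1$ measurements are $\gamma$-shattered, a contradiction.

**The upper bounds.** Theorem 3.6 and (7) give

$$
\mathcal V_T\le C_1\big(\gamma T+\sqrt{(f+1)T}\big)
$$

for a universal $C_1\ge1$. Take $\gamma=\delta/(8C_1)$ and $T=\lceil64C_1^2(f+1)/\delta^2\rceil$. Then $\mathcal V_T\le\delta T/4$. A $\delta$-shattered tree of depth $T$ would give $\mathcal V_T\ge\delta T/2$ by Lemma 2.3. Hence $\mathrm{sfat}_\delta<T$.

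For the mistake bound we follow Aaronson et al. (2018). Run the deterministic learner of Appendix A with horizon $T$, updating it only when $|\hat y_t-y_t|>2\delta/3$. Every mistake causes an update. After $T$ updates its regret would exceed $\delta T/3$, which is impossible.

**Necessity of $\delta^{-2}$.** Let $m=\lfloor\delta^{-2}\rfloor$. Take independent uniform signs $x_v$, indexed by the sign strings $v$ of length less than $m$. For a string $v$ of length at most $m$, define the density

$$
p_v=\prod_{t\le|v|}(1+\delta v_tx_{v_{<t}}).
$$

The class consists of the diagonal states with densities $p_\theta$, $\theta\in\{\pm1\}^m$. Placing the measurement $(1+x_v)/2$ at node $v$ gives $\mathrm{sfat}_\delta\ge m$.

The functions $u_v=x_vp_v$ are orthogonal and have squared norm at most $(1+\delta^2)^m\le e$. Moreover, $p_\theta=1+\delta\sum_t\theta_tu_{\theta_{<t}}$.

Suppose that $d$ measurements, with diagonals $f_1,\dots,f_d$, are $\gamma$-shattered. Call $v$ *heavy* if $|\langle u_v,f_j\rangle|>\gamma\delta/4$ for some $j$. By Bessel's inequality, at most $16ed/(\gamma\delta)^2$ strings are heavy. The prefixes of $\theta$ that are not heavy change each acceptance probability by at most $\gamma/4$ in total.

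Consequently, two strings with the same last heavy prefix and the same next sign have acceptance probabilities within $\gamma/2$ on all $d$ measurements. The same holds for two strings with no heavy prefix. Shattering requires $2^d$ states, any two of which differ by at least $\gamma$ on some measurement. Therefore

$$
2^d\le1+\frac{32ed}{(\gamma\delta)^2},
$$

which gives $d=O(\log\frac1{\gamma\delta})$. ∎

*Proof of Corollary 5.2.* Statement 1 implies 2 by definition. Statement 2 implies 3 by Theorem 3.1 with $k=T$, and 3 implies 1 by Theorem 3.6. Since $\mathcal V_T\ge\delta T/2$ whenever $T\le\mathrm{sfat}_\delta$, statement 1 implies 5. Statement 5 implies 4 by definition, and 4 implies 3 by (7). ∎
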